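\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Convex relaxations of sparse quadratic equations:\\ exactness and incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex methods find a $k$-sparse unit vector $\bs x_0\in\mathbb{R}^n$ with largest entry $\mu_0$ from about $\mu_0^{-2}k$ random quadratic equations. We ask whether convex relaxations profit from a large entry in the same way, and show that they do not. We study the sum-of-squares hierarchy for the lifted problem, given the position of the largest entry and the list of all the values. For Gaussian sensing matrices and every signal, we show that level $d$ becomes exact at about $\Lambda/d$ equations whenever this exceeds $k$. Here $\Lambda=\max_j j^3x_{(j)}^2$, and $x_{(j)}$ is the $j$th largest magnitude. In particular, some signals that a single thresholding step recovers from $O(k\log n)$ equations require order $k^2\log n$ equations at every fixed level, even if half of the support is revealed. For phase retrieval a large entry does help, but the worst-case threshold is $(\mu_0^{-3}k\wedge k^2)\log n$. These matching bounds hold when $n$ is a sufficiently large power of $k$. The lower bounds are proved by subsampling a much larger instance in which spurious solutions really exist.
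\end{abstract}

\section{Introduction}

Let $\bs x_0\in\mathbb{R}^n$ be a unit vector with $k\ge2$ nonzero entries, observed through $b_i=\langle\bs A_i,\bs x_0\bs x_0^\T\rangle+\varepsilon_i$ for $i\le m$. This paper is about convex relaxations of
\begin{equation}\label{problem}
\min_{\bs x}\ \hat R_m(\bs x)=\frac1m\sum_{i=1}^m\big(\langle\bs A_i,\bs x\bs x^\T\rangle-b_i\big)^2\qquad\text{s.t.}\quad\|\bs x\|_0=k .
\end{equation}
In the \emph{Gaussian model} the $\bs A_i$ have i.i.d.\ $\mathcal N(0,1)$ entries. In \emph{phase retrieval}, $\bs A_i=\bs a_i\bs a_i^\T$ for independent standard Gaussian vectors $\bs a_i$.

In both models about $k$ equations determine the signal, while the general guarantees for efficient algorithms ask for about $k^2$ \cite{LV,CNL}. For nonconvex methods, the gap is controlled by the parameter $\mu_0=\|\bs x_0\|_\infty$. Lee, Wu and Bresler~\cite{LWB} showed that $O(k\log n)$ Gaussian equations suffice when $\mu_0$ is bounded below. Cai, Li and You~\cite{CLY} obtained the rate $\mu_0^{-2}k\log n$ for phase retrieval, and Cosse~\cite{Cosse} gave the same rate, up to logarithms, in the Gaussian model. The initializations in~\cite{CLY,Cosse} locate one large entry and read the rest of the signal from the corresponding column of the data.

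On the convex side, Li and Voroninski~\cite{LV} proved that minimizing $\|\bs X\|_1+\lambda\tr\bs X$ over positive semidefinite solutions of the lifted equations solves phase retrieval when $m\gtrsim k\|\bs x_0\|_1^2\log n$. They showed that this is nearly sharp for flat signals, and asked whether other convex programs do better. Oymak et al.~\cite{Oymak} proved that combinations of these two norms need order $\|\bs x_0\|_1^4\wedge n$ Gaussian equations. Such programs make no use of a large entry, however. A stronger relaxation can be told where that entry is, and can then constrain the very column that the nonconvex methods read. Convexity alone is not an obstacle either, since a possibly intractable atomic norm attains the optimal rate for phase retrieval~\cite{MRD}.

Does the rate $\mu_0^{-2}k$ of~\cite{CLY,Cosse} extend to tractable relaxations that know the large entry? An exact relaxation also proves that no other solution exists, so the question is whether a large entry helps to certify the solution as much as it helps to find it. We answer it for the sum-of-squares hierarchy. The answer is negative, and it differs between the two models (Table~\ref{table}).

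We write $\cA(\bs X)=(\langle\bs A_i,\bs X\rangle)_{i\le m}$, $\|\bs X\|_1$ for the entrywise $\ell_1$ norm, and $\bs\Pi=\bs I-\bs x_0\bs x_0^\T$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. We order the coordinates so that $\mu_0=x_0[1]\ge|x_0[2]|\ge\dots\ge|x_0[k]|>0$. Unless noise is mentioned, $\bs\varepsilon=0$.

\subsection{Exactness and incoherence}

Let $\cX$ be the set of vectors obtained from $\bs x_0$ by permuting the coordinates $2,\dots,n$. Restricting~\eqref{problem} to $\cX$ reveals the largest entry, its position, and the list of the other values.

\begin{definition}
A function on a finite set of tuples is \emph{$d$-local} if it depends on at most $d$ coordinates. It has \emph{degree at most $d$} if it is a sum of $d$-local functions. A \emph{level-$d$ pseudo-expectation} is a linear functional $\pE$ such that $\pE1=1$ and $\pE f^2\ge0$ for all $f$ of degree at most $d$.
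\end{definition}

Let $\mathcal C_d$ be the set of matrices $\pE\bs x\bs x^\T$, where $\pE$ ranges over level-$d$ pseudo-expectations on $\cX$. The level-$d$ relaxation is the following semidefinite program of size $n^{O(d)}$:
\begin{equation}\label{sos}
\text{find }\bs X\in\mathcal C_d\quad\text{s.t.}\quad\cA(\bs X)=\bs b.
\end{equation}
It is \emph{exact} if $\bs x_0\bs x_0^\T$ is its only solution. Writing $\psi f^2=(\sqrt\psi f)^2$ shows that
\begin{equation}\label{local}
\pE[\psi f^2]\ge0\quad\text{if $\psi\ge0$ is $j$-local and $f$ has degree at most $d-j$.}
\end{equation}
For $d\ge2$, every $\bs X\in\mathcal C_d$ therefore satisfies $\bs X\succeq0$, $\tr\bs X=1$, $\|\bs X\|_1\le\|\bs x_0\|_1^2$, $X[1,1]=\mu_0^2$ and $\|\bs X\bs e_1\|_1\le\mu_0\|\bs x_0\|_1$. So if~\eqref{sos} is not exact, then $\bs x_0\bs x_0^\T$ is not the unique minimizer of the program of~\cite{LV} for any $\lambda$.

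In the Gaussian model, exactness turns out to be governed by
\[
\Lambda=\max_{j\le k}\,j^3x_0[j]^2 .
\]

\begin{theorem}\label{thmLower}
Consider the Gaussian model with $n\ge k^{30}$, $d\ge2$ and
\[
k\log k\le m\le c\,\frac{\Lambda\log k}{d}.
\]
Let $\bs\varepsilon$ be zero, or any fixed vector with $\|\bs\varepsilon\|^2\le m\Lambda/k^2$. With probability $1-o_k(1)$ there is a level-$d$ pseudo-expectation on $\cX$ such that $\bs X=\pE\bs x\bs x^\T$ satisfies
\[
\cA(\bs X)=\bs b,\qquad\pE\hat R_m\le k^{-2d},\qquad\|\bs X-\bs x_0\bs x_0^\T\|_F^2\ge\frac{\Lambda}{2k^2}.
\]
\end{theorem}

To state the converse, let $\rk(t)=\#\{j\le k:|x_0[j]|\ge|t|\}$ and $\omega=\sum_{j\le k}1/\rk(x_0[j])$. Then $1\le\omega\le\log(ek)$, and $\omega$ is at most the number of distinct nonzero magnitudes in $\bs x_0$.

\begin{theorem}\label{thmUpper}
Consider the Gaussian model with $1\le d\le k$ and $m\ge C(k+\omega^3\Lambda/d)\log n$. With probability at least $1-1/n$, every $\bs X\in\mathcal C_{2d+2}$ satisfies
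\[
\|\bs X-\bs x_0\bs x_0^\T\|_F^2\le\|\cA(\bs X-\bs x_0\bs x_0^\T)\| .
\]
In particular, level $2d+2$ is exact.
\end{theorem}

The two bounds agree up to constants on the signals
\begin{equation}\label{spike}
\bs x_0=\mu_0\bs e_1+\sqrt{\frac{1-\mu_0^2}{k-1}}\,(\bs e_2+\dots+\bs e_k),\qquad k^{-1/2}\le\mu_0\le0.99,
\end{equation}
for which $\Lambda\asymp k^2$ and $\omega\le2$.

\begin{corollary}
Let $k^{30}\le n\le k^{O(1)}$ and $4\le d\le ck$. For the signals~\eqref{spike} in the Gaussian model, level $d$ becomes exact at $m=\Theta(k^2\log n/d)$, whatever the value of $\mu_0$.
\end{corollary}

In contrast, Bernstein's inequality gives $\|m^{-1}\sum_ib_i\bs A_i\bs e_1-\mu_0\bs x_0\|_\infty\lesssim\sqrt{\log n/m}$ with high probability. For constant $\mu_0$, thresholding this vector identifies~\eqref{spike} from $O(k\log n)$ equations. At that sample size the hierarchy needs a level linear in $k$. Moreover, the pseudo-expectation that we construct for~\eqref{spike} lives on vectors that agree with $\bs x_0$ on its first $\lfloor k/2\rfloor$ entries. Revealing half of the support therefore does not help, and the obstacle is not one of initialization.

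The parameter $\Lambda$ lies between the two quantities in~\cite{Oymak,LV}:
\[
\|\bs x_0\|_1^4\lesssim\Lambda\le k\|\bs x_0\|_1^2\le k^2 .
\]
This follows from $j|x_0[j]|\le\|\bs x_0\|_1\le\sqrt j+2\sqrt{\Lambda/j}$. Theorem~\ref{thmLower} thus improves on~\cite{Oymak} even for the basic program. For example, $x_0[j]\propto j^{-3/4}$ has $\mu_0\asymp1$ and $\|\bs x_0\|_1^4\asymp k$, but $\Lambda\asymp k^{3/2}$.

\subsection{A cubic barrier for phase retrieval}

Once $x[1]$ is fixed, each equation has a linear part and a quadratic part in the other coordinates. The nonconvex initializations use the linear part. A relaxation must also exclude candidates that fit the data through the quadratic part alone, and these are the candidates behind Theorem~\ref{thmLower}. In phase retrieval the quadratic part is nonnegative, so it cannot absorb every residual. This changes the threshold.

\begin{theorem}\label{thmPR}
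Consider phase retrieval.

(i) For every $\bs x_0$, if $m\ge C\mu_0^{-3}k\log n$, then level $1$ is exact with probability at least $1-1/n$.

(ii) Let $\bs x_0$ be given by~\eqref{spike}, with $n\ge k^{30}$, $d\ge2$ and
\[
k\log k\le m\le c\,\Big(\mu_0^{-3}k\wedge\frac{k^2}d\Big)\log k .
\]
With probability $1-o_k(1)$ there is a level-$d$ pseudo-expectation on $\cX$ such that $\bs X=\pE\bs x\bs x^\T$ satisfies $\cA(\bs X)=\bs b$, $\pE\hat R_m\le k^{-2d}$ and $\bs x_0^\T\bs X\bs x_0=\mu_0^4$.
\end{theorem}

By~\cite[Theorem 1.2]{LV}, level $2$ is also exact when $m\ge Ck^2\log n$. This completes Table~\ref{table}. Note that for $k^{-1/3}\ll\mu_0\ll1$, all the levels from $1$ to $\mu_0^3k$ have the same threshold up to constants.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
& Nonconvex methods \cite{CLY,Cosse} & Any fixed level $d\ge4$\\
& (sufficient) & (necessary and sufficient)\\
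\hline
Gaussian model & $\mu_0^{-2}k$ & $k^2$\\
Phase retrieval & $\mu_0^{-2}k$ & $\mu_0^{-3}k\wedge k^2$\\
\hline
\end{tabular}
\caption{Number of equations for the worst $k$-sparse signal with a given $\mu_0\le c$, up to logarithms, when $k^{30}\le n\le k^{O(1)}$.}\label{table}
\end{table}

The proof of (i) uses the linear constraints of SparsePhaseMax and their connection with one-bit sensing, both due to Hand and Voroninski~\cite{HV}. With the anchor $\bs e_1$, their theorem asks for order $\mu_0^{-7}k\log(n/k)$ equations. See~\cite{SAH} for an asymptotic analysis of that program, and~\cite{OR} for cubic rates in binary embeddings. Part (ii) shows that the exponent $3$ is optimal throughout the hierarchy.

Our lower bounds have three limitations. First, the condition $n\ge k^{30}$ is not optimized. Second, they describe the feasible set of~\eqref{sos}, so they do not prevent one from selecting a point of that set with an objective built from a nonconvex estimate. Third, the lifted equations hold exactly, but the pseudo-expected loss is only shown to be at most $k^{-2d}$. We do not prove that it can be made zero.

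\subsection{Pseudo-solutions}

Both lower bounds follow the quiet planting strategy (see for example~\cite{BKW}): we plant a second solution so that small groups of its coordinates still look random. The next proposition turns such a planting into a pseudo-expectation for the original instance.

A \emph{labelling} is a family $g=(\bs g_e)$ of vectors in $\mathbb{R}^m$, indexed by the subsets $e\subseteq[s]$ of size one or two. Let $\gamma$ be the standard Gaussian law on labellings, and let $g_S=(\bs g_e)_{e\subseteq S}$. A \emph{Gaussian array} on $[L]^s$ is a family of independent standard Gaussian vectors $\bs G_e(v)\in\mathbb{R}^m$, one for each $e$ and each $v\in[L]^e$. Every $u\in[L]^s$ then has a labelling $G(u)=(\bs G_e(u_e))_e$ of law $\gamma$.

\begin{proposition}\label{transfer}
Let $s\ge C$, $d\ge1$ and $L=s^{28}$. Let $P$ be a law on labellings. Suppose that for $1\le|S|\le100d$, the law of $g_S$ under $P$ has a density $F_S$ relative to its law under $\gamma$, and that
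\begin{equation}\label{chi}
\E_\gamma F_S^2\le s^{|S|}.
\end{equation}
Let $R(g)$ be a sum of polynomials in the $g_W$, $|W|\le4$, such that $R=0$ holds $P$-almost surely. Then, with probability at least $1-s^{-15}$ over a Gaussian array $G$, some level-$d$ pseudo-expectation on $[L]^s$ satisfies $|\pE R(G(u))|\le s^{-8d}\|R\|_{L^2(\gamma)}$.
\end{proposition}

The pseudo-expectation is obtained by the pseudo-calibration of Barak et al.~\cite{BHK}; see~\cite{MW,HKP} for sum-of-squares lower bounds for sparse PCA. Positivity is usually proved by factorizing graph matrices. We prove it by repeatedly halving a very large instance. Subsampling was used to analyze relaxations in~\cite{BHHS,HKP}, and successive halving appears in the study of random principal submatrices in~\cite{NV}.

Sections~\ref{secLower}--\ref{secPR} prove the three theorems, and Section~\ref{secTransfer} proves Proposition~\ref{transfer}. Section~\ref{secAux} collects three auxiliary lemmas.

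\section{Proof of Theorem~\ref{thmLower}}\label{secLower}

\subsection{Moving one scale of the signal}

Choose $p$ with $p^3x_0[p]^2=\Lambda$. Let $T=\{j:p/2<j\le p\}$ and $s=|T|$. Let $c_1,\dots,c_s$ be the entries of $\bs x_0$ on $T$, and let $\tau^2=\sum_\ell c_\ell^2$. By the choice of $p$ we have $x_0[p]^2\le c_\ell^2\le8x_0[p]^2$. Hence
\begin{equation}\label{scales}
c_\ell^2\asymp\tau^2/s,\qquad s^2\tau^2\ge\Lambda/8,\qquad\tau^2\ge\Lambda/(2k^2).
\end{equation}
The hypothesis on $m$ gives $kd/c\le\Lambda\le p^2\le4s^2$. For small $c$, it follows that $s$ exceeds any given constant and that
\[
s\ge\sqrt k,\qquad3s\le m\le s^3,\qquad m\tau^2\ge1,\qquad d\le c\Lambda/k\le c\sqrt\Lambda .
\]

Let $\bs x^\circ$ be $\bs x_0$ with its entries on $T$ set to zero. As $n\ge k^{30}$, there are disjoint sets $I_1,\dots,I_s\subseteq[n]\setminus[k]$, each of size $L=s^{28}$. For $u\in\prod_\ell I_\ell\cong[L]^s$ put
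\[
\bs x(u)=\bs x^\circ+\sum_{\ell}c_\ell\bs e_{u_\ell}\in\cX .
\]
Each coordinate of $\bs x(u)$ depends on at most one $u_\ell$. A level-$d$ pseudo-expectation on $[L]^s$ therefore induces one on $\cX$. Expanding the square gives
\begin{equation}\label{expand}
\cA(\bs x(u)\bs x(u)^\T)-\bs b=\sum_{\ell<\ell'}w_{\ell\ell'}\bs G_{\ell\ell'}(u_\ell,u_{\ell'})+\sum_\ell w_\ell\bs G_\ell(u_\ell)-\bs r,
\end{equation}
where $\bs r=\bs b-\cA(\bs x^\circ\bs x^{\circ\T})$ and
\begin{align*}
w_{\ell\ell'}G_{\ell\ell'}(j,j')[i]&=c_\ell c_{\ell'}\big(A_i[j,j']+A_i[j',j]\big),& w_{\ell\ell'}^2&=2c_\ell^2c_{\ell'}^2,\\
w_\ell G_\ell(j)[i]&=c_\ell^2A_i[j,j]+c_\ell\big((\bs A_i+\bs A_i^\T)\bs x^\circ\big)[j],& w_\ell^2&=c_\ell^4+2c_\ell^2(1-\tau^2).
\end{align*}
These vectors and $\bs r$ involve disjoint sets of entries of the $\bs A_i$. Thus $G$ is a Gaussian array independent of $\bs r$.

We have $\sum_ew_e^2=1-(1-\tau^2)^2\le2\tau^2$, and $\bs r-\bs\varepsilon$ has i.i.d.\ centered Gaussian entries with this same variance. So $\|\bs r-\bs\varepsilon\|^2\le4m\tau^2$ with probability at least $1-e^{-m/8}$. Condition on such an $\bs r$. Then every $\bs r'$ with $\|\bs r'-\bs r\|\le1$ satisfies $\|\bs r'\|^2\le20m\tau^2$. Fix one such $\bs r'$.

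\subsection{Planting through the quadratic part}

Let $W^2=\sum_{\ell<\ell'}w_{\ell\ell'}^2\asymp\tau^4$. Define $P$ as follows. Draw the labels $\bs g_\ell$ from their standard Gaussian law. Then draw the labels $\bs g_{\ell\ell'}$ from their standard Gaussian law conditioned on
\[
\frac1W\sum_{\ell<\ell'}w_{\ell\ell'}\bs g_{\ell\ell'}=\bs t,\qquad\text{where}\quad\bs t=\frac1W\Big(\bs r'-\sum_\ell w_\ell\bs g_\ell\Big).
\]
The labels $\bs g_\ell$ carry all the interaction with the revealed entries, and their law is unchanged. The polynomial $R(g)=m^{-1}\|\sum_ew_e\bs g_e-\bs r'\|^2$ vanishes under $P$, has the form required by Proposition~\ref{transfer}, and satisfies $\|R\|_{L^2(\gamma)}\le C$.

We check~\eqref{chi}. Let $|S|\le100d$ and $\alpha=W^{-2}\sum_{\ell<\ell'\in S}w_{\ell\ell'}^2$. By~\eqref{scales},
\[
\alpha\le\frac{\alpha}{\tau^2}\lesssim\frac{|S|^2}{s^2\tau^2}\lesssim\frac{|S|^2}{\Lambda}\le10^4c^2 .
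\]
The vector $\bs t$ has law $\mathcal N(\bs r'/W,\theta\bs I)$ with $\theta\lesssim\tau^{-2}$, and $\|\bs r'/W\|^2\lesssim m\tau^{-2}$. In particular $\alpha\le1/2$ and $\alpha\theta\le1/4$ for small $c$. The density $F_S$ is the conditional density of $(\bs g_{\ell\ell'})_{\ell,\ell'\in S}$ given $\bs t$, averaged over the labels $\bs g_\ell$ with $\ell\notin S$. Jensen's inequality and Lemma~\ref{mehler}, applied to each of the $m$ coordinates, give
\[
\E_\gamma F_S^2\le e^{m\alpha^2}\,\E e^{\alpha\|\bs t\|^2}
=e^{m\alpha^2}(1-2\alpha\theta)^{-m/2}\exp\Big(\frac{\alpha\|\bs r'/W\|^2}{1-2\alpha\theta}\Big)\le\exp\Big(\frac{Cm|S|^2}{\Lambda}\Big).
\]
Since $m|S|/\Lambda\le100c\log k\le200c\log s$, this is at most $s^{|S|}$ for small $c$.

Let $\zeta^2=s^{7-8d}$. Apply Proposition~\ref{transfer} to each of the $2m$ vectors $\bs r'=\bs r\pm\zeta\bs e_i$. The total failure probability is at most $2ms^{-15}=o_k(1)$. By~\eqref{expand}, the resulting pseudo-expectations satisfy the hypothesis of Lemma~\ref{exact}. That lemma gives $\cA(\bs X)=\bs b$ and $\pE\hat R_m\le s^{-4d}\le k^{-2d}$. Finally, every $\bs x(u)$ vanishes on $T$, so the rows of $\bs X$ indexed by $T$ are zero. Hence $\|\bs X-\bs x_0\bs x_0^\T\|_F^2\ge\tau^2\ge\Lambda/(2k^2)$.\qed

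\section{Proof of Theorem~\ref{thmUpper}}\label{secUpper}

\subsection{The dual certificate}

We use a least-squares dual certificate, as is customary in compressed sensing, for a penalty adapted to $\bs x_0$. Put $\lambda=(\sqrt{\omega\Lambda}+d/\omega)/\sqrt k$. Let $\Phi$ be the even convex function with $\Phi(0)=0$ and
\[
\Phi'(t)=\lambda+\frac d\omega\,t+\sum_{j\le k}\min(|x_0[j]|,t),\qquad t>0 .
\]
Its subdifferential at zero is $[-\lambda,\lambda]$, and $\Phi''(t)=d/\omega+\rk(t)$ almost everywhere.

Let $\bs\xi=(\Phi'(x_0[j]))_{j\le k}$. If $t=|x_0[j]|$ and $l=\rk(t)$, then $t=|x_0[l]|$. The sum in $\Phi'(t)$ is then at most $lt+\sqrt\Lambda\sum_{i>l}i^{-3/2}\le3\sqrt{\Lambda/l}$. Therefore
\[
\|\bs\xi\|\le\lambda\sqrt k+d/\omega+3\sqrt{\omega\Lambda}\le4\lambda\sqrt k .
\]

Let $\bs M$ be the matrix with rows $(\bs A_i+\bs A_i^\T)\bs x_0$. These rows are independent with law $\mathcal N(0,2\bs I+2\bs x_0\bs x_0^\T)$. Let $\bs M_0$ consist of its first $k$ columns, and set
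\[
\bs q=\bs M_0(\bs M_0^\T\bs M_0)^{-1}\bs\xi,\qquad\bs v=\bs M^\T\bs q,\qquad\bs Y=\sum_iq_i\frac{\bs A_i+\bs A_i^\T}2,\qquad\bs Z=\bs\Pi\bs Y\bs\Pi .
\]
Then $v[j]=\xi[j]$ for $j\le k$, and $\bs Y\bs x_0=\bs v/2$. The other columns of $\bs M$ and the matrices $\bs\Pi\bs A_i\bs\Pi$ are independent of $\bs M_0$. The following three standard Gaussian estimates hold together with probability at least $1-1/n$.
\begin{itemize}
\item $\sigma_{\min}(\bs M_0)\ge\sqrt m$. Hence $\|\bs q\|\le4\lambda\sqrt{k/m}$.
\item $\max_{j>k}|v[j]|\lesssim\|\bs q\|\sqrt{\log n}$. As $m\ge Ck\log n$, this maximum is at most $\lambda$. Hence $v[j]\in\partial\Phi(x_0[j])$ for all $j\le n$.
\item $|\bs y^\T\bs Z\bs y'|\le\nu\|\bs y\|\|\bs y'\|$ for all $d$-sparse $\bs y,\bs y'$, where $\nu=C_1\|\bs q\|\sqrt{d\log n}\ge\|\bs q\|$ and $C_1$ is absolute. Indeed, given $\bs q$ and for unit vectors, $\bs y^\T\bs Z\bs y'$ is Gaussian with variance at most $\|\bs q\|^2$. A union bound over $1/4$-nets on each pair of supports involves at most $(9n)^{2d}$ pairs.
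\end{itemize}
Since $d\le k$, the hypothesis on $m$ gives
\begin{equation}\label{small}
\frac{\omega\|\bs q\|}d\le\frac{\omega\nu}d\le4C_1\Big(\sqrt{\omega^3\Lambda/d}+\sqrt d\Big)\sqrt{\frac{\log n}m}\le\frac1{24}.
\end{equation}

\subsection{Controlling the quadratic part}

Write $f\preceq f'$ if, on $\cX$, the difference $f'-f$ is a sum of nonnegative $2d$-local functions. Fix a sign, let $\bs h=\pm\bs x-\bs x_0$, and define
\[
\Delta_j^\pm=\Phi(x[j])-\Phi(x_0[j])-v[j]h[j],\qquad\Delta^\pm=\sum_j\Delta^\pm_j=\langle\bs v,\bs x_0\rangle\mp\langle\bs v,\bs x\rangle .
\]
The last equality holds because $\sum_j\Phi(x[j])$ is constant on $\cX$.

Let $\kappa(t)=1/\rk(t)$ for $t\ne0$ and $\kappa(0)=0$. Put $\kappa_j=\kappa(x[j])+\kappa(x_0[j])$, so that $\sum_j\kappa_j=2\omega$ on $\cX$. If $\kappa_j=0$ then $h[j]=0$, and we read $0/0$ as $0$. Otherwise $\rk\ge1/\kappa_j$ on the segment from $x_0[j]$ to $\pm x[j]$. In both cases,
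\begin{equation}\label{bregman}
\Delta_j^\pm\ge\frac{d}{2\omega}h[j]^2+\frac{h[j]^2}{2\kappa_j}.
\end{equation}

We now sparsify $\bs h$ by Maurey's empirical method; compare the certificates for restricted isometry in~\cite{DKWB}. For $J=(j_1,\dots,j_d)\in[n]^d$ let
\[
\pi_J=\prod_{l\le d}\frac{\kappa_{j_l}}{2\omega},\qquad\bs y_J=\frac{2\omega}d\sum_{l\le d}\frac{h[j_l]}{\kappa_{j_l}}\bs e_{j_l}.
\]
Both depend only on the coordinates of $\bs x$ listed in $J$. On $\cX$ we have
\[
\sum_J\pi_J=1,\qquad\sum_J\pi_J\bs y_J=\bs h,\qquad\sum_J\pi_J\|\bs y_J\|^2=\Big(1-\frac1d\Big)\|\bs h\|^2+\frac{2\omega}d\sum_j\frac{h[j]^2}{\kappa_j}.
\]
The function $\pi_J\pi_{J'}\big(\frac\nu2\|\bs y_J\|^2+\frac\nu2\|\bs y_{J'}\|^2-\bs y_J^\T\bs Z\bs y_{J'}\big)$ is nonnegative and $2d$-local. Sum it over $J,J'$, and use $\bs Z\bs x_0=0$ together with~\eqref{bregman} and~\eqref{small}. For both signs this gives
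\begin{equation}\label{quad}
\bs x^\T\bs Z\bs x=\bs h^\T\bs Z\bs h\preceq\nu\Big(\|\bs h\|^2+\frac{2\omega}d\sum_j\frac{h[j]^2}{\kappa_j}\Big)\preceq\frac{4\omega\nu}d\Delta^\pm\preceq\frac16\Delta^\pm .
\end{equation}

\subsection{Conclusion}

Let $\rho=\langle\bs x,\bs x_0\rangle$. From $\bs Y\bs x_0=\bs v/2$ we get $\bs x^\T\bs Y\bs x=\rho\langle\bs v,\bs x\rangle-\frac12\rho^2\langle\bs v,\bs x_0\rangle+\bs x^\T\bs Z\bs x$. Hence
\begin{equation}\label{identity}
\bs x_0^\T\bs Y\bs x_0-\bs x^\T\bs Y\bs x=\frac14\sum_\pm(1\pm\rho)^2\Delta^\pm-\bs x^\T\bs Z\bs x .
\end{equation}
On $\cX$, the functions $1\pm\rho=\frac12\|\bs x\pm\bs x_0\|^2$ are sums of nonnegative $1$-local functions. So are $2\mp\rho$ and $3-(2\mp\rho)$. We also have the identity $\sum_\pm(1\pm\rho)^2(2\mp\rho)=4$. For $\pE$ of level $2d+2$, \eqref{local} and~\eqref{quad} then give
\[
\pE\,\bs x^\T\bs Z\bs x\le\frac1{24}\sum_\pm\pE(1\pm\rho)^2(2\mp\rho)\Delta^\pm\le\frac18\sum_\pm\pE(1\pm\rho)^2\Delta^\pm .
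\]
By~\eqref{bregman}, $\Delta^\pm\succeq(d/\omega)(1\mp\rho)$. Applying $\pE$ to~\eqref{identity}, with $\bs X=\pE\bs x\bs x^\T$, we obtain
\[
\langle\bs q,\cA(\bs x_0\bs x_0^\T-\bs X)\rangle\ge\frac d{8\omega}\sum_\pm\pE(1\pm\rho)^2(1\mp\rho)=\frac d{4\omega}(1-\bs x_0^\T\bs X\bs x_0)\ge\frac d{8\omega}\|\bs X-\bs x_0\bs x_0^\T\|_F^2 .
\]
The last step uses $\|\bs X\|_F\le\tr\bs X=1$. The Cauchy--Schwarz inequality and~\eqref{small} finish the proof.\qed

\section{Proof of Theorem~\ref{thmPR}}\label{secPR}

\subsection{Upper bound}

Let $\pE$ have level $1$, and suppose that $\bs X=\pE\bs x\bs x^\T$ satisfies $\cA(\bs X)=\bs b$. Put $\bar{\bs x}=\pE\bs x$. Then $\bar x[1]=\mu_0$, $\|\bar{\bs x}\|_1\le\|\bs x_0\|_1$ and $\langle\bs a_i,\bar{\bs x}\rangle^2\le b_i$.

Suppose that $\bar{\bs x}\ne\bs x_0$, and let $\bs h$ be the unit vector in the direction of $\bar{\bs x}-\bs x_0$. With $\sigma_i=\operatorname{sign}\langle\bs a_i,\bs x_0\rangle$, the three constraints imply respectively
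\[
\|\bs\Pi\bs h\|\ge\mu_0,\qquad\|\bs h\|_1\le2\sqrt k,\qquad\sigma_i\langle\bs a_i,\bs h\rangle\le0 .
\]
The vectors $\tilde{\bs a}_i=\sigma_i\bs\Pi\bs a_i$ are i.i.d.\ $\mathcal N(0,\bs\Pi)$ and independent of $\bs b$. The last inequality gives $\langle\tilde{\bs a}_i,\bs h\rangle\le\sqrt{b_i}$.

We keep only the equations in $J=\{i:\sqrt{b_i}\le\mu_0/10\}$. By Chernoff's bound, $|J|\ge\mu_0m/20$ with probability at least $1-1/(2n)$. Given $\bs b$, with probability at least $1-1/(2n)$,
\[
\sup_{\|\bs y\|\le1,\ \|\bs y\|_1\le2\sqrt k}\Big|\frac1{|J|}\sum_{i\in J}\langle\tilde{\bs a}_i,\bs y\rangle_+-\frac{\|\bs\Pi\bs y\|}{\sqrt{2\pi}}\Big|\lesssim\sqrt{\frac{k\log n}{|J|}} .
\]
Indeed, symmetrization and contraction bound the mean of the supremum by a constant times $\sqrt k\,\E\big\||J|^{-1}\sum_{i\in J}\tilde{\bs a}_i\big\|_\infty$, and the supremum is a $|J|^{-1/2}$-Lipschitz function of the Gaussian vectors.

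Taking $\bs y=\bs h$ gives $\mu_0/\sqrt{2\pi}-\mu_0/10\lesssim\sqrt{k\log n/(\mu_0m)}$. This contradicts $m\ge C\mu_0^{-3}k\log n$, so $\bar{\bs x}=\bs x_0$. Then $\bs X-\bs x_0\bs x_0^\T=\pE(\bs x-\bar{\bs x})(\bs x-\bar{\bs x})^\T$ is positive semidefinite with trace zero, and hence vanishes.

\subsection{Lower bound}

The hypothesis gives $\mu_0^3\le c$ and $2\le d\le ck$. For small $c$, therefore, $k$ is large and $\tau^2=1-\mu_0^2\ge1/2$. Let $s=k-1$, so that $3s\le m\le s^3$. Choose $I_1,\dots,I_s$ as in Section~\ref{secLower} and put
\[
\bs x(u)=\mu_0\bs e_1+\frac\tau{\sqrt s}\sum_\ell\bs e_{u_\ell}\in\cX,\qquad\bs G_\ell(j)=(a_i[j])_{i\le m}.
\]
Complete $G$ to a Gaussian array with auxiliary pair labels, which play no role. The array is independent of $\bs b$ and of the $a_i[1]$.

Put $z_i(g)=s^{-1/2}\sum_\ell g_\ell[i]$. Then
\[
\langle\bs a_i,\bs x(u)\rangle^2-b_i=\tau^2\big(z_i(G(u))-t_i^+\big)\big(z_i(G(u))-t_i^-\big),\qquad t_i^\pm=\frac{\pm\sqrt{b_i}-\mu_0a_i[1]}\tau .
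\]
We will plant a random one of the two roots, with mean as close to zero as possible. Let $\bar t_i$ be the point of $[t_i^-,t_i^+]$ nearest to zero, and let $T_i=\max|t_i^\pm|$. Then $|\bar t_i|=(\mu_0|a_i[1]|-\sqrt{b_i})_+/\tau$.

Given $a_i[1]$, the variable $\langle\bs a_i,\bs x_0\rangle$ has density at most $1$. So $\bar t_i\ne0$ with conditional probability at most $2\mu_0|a_i[1]|$. It follows that
\[
\E\bar t_i^{\,2}\lesssim\mu_0^3,\qquad\E\bar t_i^{\,4}\lesssim\mu_0^5 .
\]
This is the source of the exponent $3$. By Chebyshev's inequality, with probability $1-o_k(1)$,
\begin{equation}\label{sums}
\sum_i\bar t_i^{\,2}\lesssim m\mu_0^3+k,\qquad\sum_iT_i^4\lesssim m .
\end{equation}
Let $\zeta^2=s^{7-8d}$. We also have $\min_ib_i>\zeta$, except with probability at most $m\sqrt\zeta\le ms^{-9/4}=o_k(1)$. Condition on values of $\bs b$ and $(a_i[1])_i$ with these properties.

Replace $\bs b$ by one of the vectors $\bs b\pm\zeta\bs e_i$, and redefine $t_i^\pm,\bar t_i,T_i$ accordingly. Only one pair of roots moves, by at most $1$, so~\eqref{sums} still holds. Define $P$ by drawing independent $t_i\in\{t_i^-,t_i^+\}$ with means $\bar t_i$, and then conditioning $\gamma$ on $z_i=t_i$ for all $i$. The polynomial
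\[
R=\frac{\tau^4}m\sum_i(z_i-t_i^+)^2(z_i-t_i^-)^2
\]
vanishes under $P$. It has degree four in the labels $\bs g_\ell$, and $\|R\|_{L^2(\gamma)}\le C$ by~\eqref{sums}.

Let $|S|\le100d$ and $\alpha=|S|/s\le1/2$. Let $t_i'$ be an independent copy of $t_i$. By Lemma~\ref{mehler}, and Hoeffding's lemma for $t_it_i'\in[-T_i^2,T_i^2]$,
\begin{align*}
\log\E_\gamma F_S^2&\le\sum_i\Big(\alpha^2+\log\E e^{\alpha t_it_i'/(1+\alpha)}\Big)\le\sum_i\Big(\alpha^2+\alpha\bar t_i^{\,2}+\frac{\alpha^2T_i^4}2\Big)\\
&\lesssim|S|\Big(\frac{m\mu_0^3}k+1+\frac{md}{k^2}\Big)\le|S|(1+2c\log k).
\end{align*}
For small $c$ this proves~\eqref{chi}. As in Section~\ref{secLower}, Proposition~\ref{transfer}, a union bound over the $2m$ perturbations and Lemma~\ref{exact} give $\cA(\bs X)=\bs b$ and $\pE\hat R_m\le k^{-2d}$. Finally, $\langle\bs x(u),\bs x_0\rangle=\mu_0^2$ for all $u$, so $\bs x_0^\T\bs X\bs x_0=\mu_0^4$.\qed

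\section{Proof of Proposition~\ref{transfer}}\label{secTransfer}

Set $D=100d$, $K=2s^3$ and $\Gamma=s^9$. We may assume $\|R\|_{L^2(\gamma)}=1$.

For a function of a labelling, let $\cE_S$ be the conditional expectation given $g_S$ under $\gamma$. For a function on a product of $s$ finite sets, let $\cE_S$ be the uniform average over the coordinates outside $S$. In both settings $\cE_S\cE_T=\cE_{S\cap T}$. The Hoeffding components $f^{=S}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\cE_Uf$ are therefore orthogonal, and $\cE_Tf=\sum_{S\subseteq T}f^{=S}$. On a finite product we use the uniform probability measure and the norm
\[
\|f\|_\Gamma^2=\sum_S\Gamma^{|S|}\|f^{=S}\|_2^2 .
\]
We call a function $V$ on such a product \emph{$\eta$-positive} if $\E_u[Vf^2]\ge-\eta\|f\|_\Gamma^2$ for all $f$, of any degree.

\subsection{A truncated density}

Replace $g\sim P$ by $\sqrt{1-\sigma^2}\,g+\sigma g'$, with $g'\sim\gamma$ independent. The new law has a density $F$ relative to $\gamma$. Its marginal densities $\cE_SF$ still satisfy~\eqref{chi}, because the Ornstein--Uhlenbeck operator is an $L^2$ contraction. By Markov's inequality, under the new law, the probability that $\cE_SF>s^{3|S|}$ for some $1\le|S|\le D$ is at most $\sum_{S\ne\emptyset}s^{-2|S|}\le2/s$. Choose $\sigma$ small and then $M$ large. The event
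\[
\mathcal G=\big\{|R|\le s^{-D},\ \ F\le M,\ \ \cE_SF\le s^{3|S|}\text{ for all }1\le|S|\le D\big\}
\]
then has probability at least $3/4$ under the new law. None of the final estimates depends on $\sigma$ or $M$.

Put $h=F\mathbf 1_{\mathcal G}$ and $H=\sum_{|S|\le D}h^{=S}$. Then $\E_\gamma H\ge3/4$. For $|S|\le D$ we have $0\le\cE_SH=\cE_Sh\le s^{3|S|}$, and so $\|h^{=S}\|_\infty\le(1+s^3)^{|S|}$. Summing these bounds gives
\begin{equation}\label{Hbounds}
\|\cE_UH\|_\infty\le K^{|U|}\quad\text{for all }U\subseteq[s],\qquad\|H\|_\infty\le s^{5D}.
\end{equation}

\subsection{Positivity on a very large array}

Let $G$ be a Gaussian array on $[N]^s$, and let $N\to\infty$ with everything else fixed. For every bounded $\psi$ and every $U$,
\begin{equation}\label{lln}
\|\cE_U(\psi\circ G)-(\cE_U\psi)\circ G\|_\infty\to0\quad\text{in probability.}
\end{equation}
To see this for $U\ne[s]$, fix $u_U$ and condition on the labels $\bs G_e(u_e)$ with $e\subseteq U$. Partition $\mathbb Z_N^{[s]\setminus U}$ into cosets of the diagonal. The $N$ points of a coset use disjoint sets of the remaining labels, so the values of $\psi\circ G$ on it are i.i.d. Hoeffding's inequality and a union bound over at most $N^s$ choices of $u_U$ and the coset prove~\eqref{lln}.

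Given $f$ on $[N]^s$, let $f_0=\sum_{|S|\le D/2}f^{=S}$. Expand $\E_u[(H\circ G)f^2]$ over pairs of components $f^{=S}f^{=T}$. By~\eqref{lln}, when $|S|,|T|\le D/2$ we may replace $H$ by $h$ at a cost of $o(1)\|f\|_2^2$. For the other pairs we use~\eqref{lln} and~\eqref{Hbounds}. With probability tending to one, uniformly in $f$,
\[
\E_u[(H\circ G)f^2]\ge\E_u[(h\circ G)f_0^2]-2\Big(\sum_SK^{|S|}\|f^{=S}\|_2\Big)\Big(\sum_{|T|>D/2}K^{|T|}\|f^{=T}\|_2\Big)-o(1)\|f\|_2^2 .
\]
The first term is nonnegative. Since $sK^2/\Gamma\le1/s$, the Cauchy--Schwarz inequality bounds the two sums by $\sqrt2\|f\|_\Gamma$ and $\sqrt2s^{-D/4}\|f\|_\Gamma$. Thus $H\circ G$ is $5s^{-D/4}$-positive with probability tending to one.

\subsection{Subsampling}

The next lemma needs no bound on $V$, and its failure probability does not depend on $\eta$.

\begin{lemma}\label{halving}
Let $V$ be $\eta$-positive on a product of $s$ sets of size at most $2N$, one of which has size exactly $2N$. Split that set into $N$ fixed pairs, and keep one uniformly random element of each pair, independently. For $0<\epsilon\le1$, the restriction of $V$ is $(1+\epsilon)\eta$-positive except with probability at most $(2N)^s\exp(-N\epsilon^4/(8\Gamma^2))$.
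\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space of functions of the other coordinates, with the inner product associated with $\|\cdot\|_\Gamma$. Its dimension is at most $(2N)^s$. View $f$ as a family $(f_v)_{v\le2N}$ in $\mathcal K$, with mean $\bar f$. Then
\[
\|f\|_\Gamma^2=\|\bar f\|^2+\Gamma\,\E_v\|f_v-\bar f\|^2=\Gamma\,\E_v\|f_v\|^2-(\Gamma-1)\|\bar f\|^2 .
\]
Let $V_v$ be the self-adjoint operator on $\mathcal K$ representing the quadratic form $y\mapsto\E[V(v,\cdot)y^2]$. Put $B_v=\Gamma+V_v/\eta$. The hypothesis says that
\[
\E_v\langle f_v,B_vf_v\rangle\ge(\Gamma-1)\|\bar f\|^2\quad\text{for all }f .
\]
Taking $f$ supported on one $v$ shows that $B_v$ is positive semidefinite. So $Q_v=(B_v+\epsilon\Gamma)^{-1}$ is positive definite with norm at most $1/(\epsilon\Gamma)$. We also have $\E_v\langle f_v,Q_v^{-1}f_v\rangle\ge(\Gamma-1+\epsilon\Gamma)\|\bar f\|^2$. Choosing $f_v=Q_vy$, for a top eigenvector $y$ of $\E_vQ_v$, gives
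\[
\|\E_vQ_v\|\le\frac1{\Gamma-1+\epsilon\Gamma}\le\frac1{(1+\epsilon)(\Gamma-1)}-\frac\epsilon{4\Gamma^2}.
\]

Let $\E'_v$ be the average over the kept elements. Then $\E_v'Q_v-\E_vQ_v$ is a Rademacher sum of $N$ self-adjoint operators, each of norm at most $1/(2N\epsilon\Gamma)$. By Lemma~\ref{tropp}, its top eigenvalue is at most $\epsilon/(4\Gamma^2)$ except with the stated probability. On that event $\|\E_v'Q_v\|\le1/((1+\epsilon)(\Gamma-1))$.

For $f$ on the restricted product, let $y=\E_v'f_v$. By Cauchy--Schwarz,
\[
\|y\|^4=\big(\E'_v\langle f_v,y\rangle\big)^2\le\E'_v\langle f_v,Q_v^{-1}f_v\rangle\cdot\E_v'\langle y,Q_vy\rangle .
\]
Hence $\E'_v\langle f_v,Q_v^{-1}f_v\rangle\ge(1+\epsilon)(\Gamma-1)\|y\|^2$. As $Q_v^{-1}=(1+\epsilon)\Gamma+V_v/\eta$, this is $(1+\epsilon)\eta$-positivity.
\end{proof}

Start from an array of side $2^tL$, with $t$ so large that $H\circ G$ is $5s^{-D/4}$-positive with probability at least $1-s^{-28}$. Halve the $s$ coordinates in turn, and repeat until the side is $L$. In passing from $2N$ to $N$, use Lemma~\ref{halving} with $\epsilon=N^{-1/16}$. As $N\ge s^{28}$,
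\[
\frac{N\epsilon^4}{8\Gamma^2}\ge\frac{sN^{1/14}}8\ge2s\log(2N).
\]
The failure probabilities sum to at most $\sum_{i\ge1}s(2^iL)^{-s}\le s^{-28}$. The values of $\epsilon$ sum to $O(sL^{-1/16})\le\log2$.

The kept elements are chosen independently of $G$, so the restriction of $G$ is a Gaussian array on $[L]^s$. For such an array, $H\circ G$ is therefore $10s^{-25d}$-positive with probability at least $1-2s^{-28}$. A function of degree at most $d$ has $\|f\|_\Gamma^2\le s^{9d}\|f\|_2^2$. With $\beta=10s^{-16d}$, we conclude that
\begin{equation}\label{psd}
\E_u[(H\circ G+\beta)f^2]\ge0\quad\text{for all $f$ of degree at most $d$.}
\end{equation}

\subsection{Normalization and residual}

For $\psi\in L^2(\gamma)$ we have
\begin{equation}\label{variance}
\E_G\big(\E_u\psi(G(u))\big)^2=\sum_UL^{-|U|}\|\psi^{=U}\|_2^2 .
\end{equation}
Indeed, $\psi^{=U}(G(u))$ and $\psi^{=U'}(G(u'))$ are orthogonal unless $U=U'$ and $u_U=u'_U$. Otherwise one factor involves a vertex $(\ell,u_\ell)$ that the other does not, and integrating the labels at that vertex gives zero.

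By~\eqref{variance}, the variance of $\E_uH(G(u))$ is at most $\sum_{j\ge1}(sK^2/L)^j=O(s^{-21})$. So $Z=\E_uH(G(u))+\beta\ge1/2$ with probability $1-O(s^{-21})$. On this event and~\eqref{psd}, the functional
\[
\pE f=Z^{-1}\,\E_u[(H\circ G+\beta)f]
\]
is a level-$d$ pseudo-expectation.

It remains to bound $\pE R(G(u))$. Each term of $R$ depends on some $g_W$ with $|W|\le4$. For $|U|\le D-4$ we therefore have $\cE_U(HR)=\cE_U(hR)$. By the definition of $\mathcal G$, this is at most $s^{-D}\cE_Uh\le s^{3|U|-D}$ in absolute value. Hence $\|(HR)^{=U}\|_\infty\le s^{-D}K^{|U|}$ for these $U$. By~\eqref{Hbounds} and~\eqref{variance},
\[
\E_G\big(\E_u(HR)(G(u))\big)^2\le2s^{-2D}+L^{-(D-3)}s^{10D}\le3s^{-2D}.
\]
Also $\E_G(\E_u\beta R(G(u)))^2\le\beta^2=100s^{-32d}$. By Markov's inequality, $|\E_u((H+\beta)R)(G(u))|\le s^{-8d}/2$ except with probability $O(s^{-16})$. For large $s$, all the failure probabilities add up to less than $s^{-15}$.\qed

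\section{Auxiliary results}\label{secAux}

\begin{lemma}[Mehler kernel]\label{mehler}
Let $\bs z$ be a standard Gaussian vector, $\bs v$ a unit vector, and $J$ a set of coordinates with $\alpha=\|\bs v_J\|^2\le1/2$. Let $f_t$ be the density of the law of $\bs z_J$ given $\langle\bs v,\bs z\rangle=t$, relative to its unconditioned law. Then
\[
\E f_tf_{t'}\le\exp\Big(\alpha^2+\frac{\alpha\,tt'}{1+\alpha}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi_a$ be the $\mathcal N(0,a)$ density. By Bayes' rule, $f_t=\varphi_{1-\alpha}(t-\langle\bs v_J,\bs z_J\rangle)/\varphi_1(t)$. The expected product of the two numerators is the density at $(t,t')$ of a standard Gaussian pair with correlation $\alpha$. Thus
\[
\E f_tf_{t'}=\frac1{\sqrt{1-\alpha^2}}\exp\Big(\frac{2\alpha tt'-\alpha^2(t^2+t'^2)}{2(1-\alpha^2)}\Big).
\]
Now use $t^2+t'^2\ge2tt'$ and $(1-\alpha^2)^{-1/2}\le e^{\alpha^2}$.
\end{proof}

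\begin{lemma}[Exact lifted equations]\label{exact}
Let $d\ge2$, $3s\le m\le s^3$ and $\zeta^2=s^{7-8d}$. Suppose that for each of the $2m$ vectors $\bs b'=\bs b\pm\zeta\bs e_i$, some level-$d$ pseudo-expectation $\pE_{\bs b'}$ satisfies
\[
\pE_{\bs b'}\,m^{-1}\|\cA(\bs x\bs x^\T)-\bs b'\|^2\le s^{1-8d}/4 .
\]
Then some convex combination $\pE$ of them satisfies $\cA(\pE\bs x\bs x^\T)=\bs b$ and $\pE\hat R_m\le s^{-4d}$.
\end{lemma}

\begin{proof}
The entries of $\cA(\bs x\bs x^\T)$ have degree at most $2\le d$. So
\[
\|\cA(\pE_{\bs b'}\bs x\bs x^\T)-\bs b'\|^2\le\pE_{\bs b'}\|\cA(\bs x\bs x^\T)-\bs b'\|^2\le\frac{\zeta^2}{4m}.
\]
For every unit vector $\bs y$, some $\bs b'$ has $\langle\bs y,\bs b'-\bs b\rangle\ge\zeta/\sqrt m$. For that $\bs b'$ we get $\langle\bs y,\cA(\pE_{\bs b'}\bs x\bs x^\T)-\bs b\rangle>0$. By separation, $\bs b$ lies in the convex hull of the points $\cA(\pE_{\bs b'}\bs x\bs x^\T)$. Each $\pE_{\bs b'}$ also satisfies $m\,\pE_{\bs b'}\hat R_m\le2\zeta^2+\zeta^2/(2m)\le3\zeta^2$. Finally, $3\zeta^2/m\le s^{6-8d}\le s^{-4d}$.
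\end{proof}

\begin{lemma}[Matrix Rademacher series, Theorem 1.2 in~\cite{Tropp}]\label{tropp}
Let $B_j$ be fixed self-adjoint operators on a space of dimension $r$, and let $\sigma_j$ be independent uniform signs. For $t\ge0$,
\[
P\Big(\lambda_{\max}\Big(\sum_j\sigma_jB_j\Big)\ge t\Big)\le r\exp\Big(-\frac{t^2}{2\|\sum_jB_j^2\|}\Big).
\]
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem{LV} X. Li and V. Voroninski, ``Sparse signal recovery from quadratic measurements via convex programming,'' \emph{SIAM J. Math. Anal.}, vol.~45, 2013.
\bibitem{CNL} J. Chen, M. K. Ng and Z. Liu, ``Solving quadratic systems with full-rank matrices using sparse or generative priors,'' arXiv:2309.09032.
\bibitem{LWB} K. Lee, Y. Wu and Y. Bresler, ``Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{CLY} J.-F. Cai, J. Li and J. You, ``Provable sample-efficient sparse phase retrieval initialized by truncated power method,'' \emph{Inverse Problems}, vol.~39, 2023.
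\bibitem{Cosse} A. Cosse, ``Sparse recovery from quadratic equations, part II: hardness and incoherence,'' arXiv:2412.19341.
\bibitem{Oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{MRD} A. D. McRae, J. Romberg and M. A. Davenport, ``Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer,'' arXiv:2111.04652.
\bibitem{HV} P. Hand and V. Voroninski, ``Compressed sensing from phaseless Gaussian measurements via linear programming in the natural parameter space,'' arXiv:1611.05985.
\bibitem{SAH} F. Salehi, E. Abbasi and B. Hassibi, ``Learning without the phase: regularized PhaseMax achieves optimal sample complexity,'' \emph{NeurIPS}, 2018.
\bibitem{OR} S. Oymak and B. Recht, ``Near-optimal bounds for binary embeddings of arbitrary sets,'' preprint, 2015.
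\bibitem{BKW} A. S. Bandeira, D. Kunisky and A. S. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' \emph{ITCS}, 2020.
\bibitem{BHK} B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' arXiv:1604.03084.
\bibitem{MW} T. Ma and A. Wigderson, ``Sum-of-squares lower bounds for sparse PCA,'' arXiv:1507.06370.
\bibitem{HKP} S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, ``The power of sum-of-squares for detecting hidden structures,'' arXiv:1710.05017.
\bibitem{BHHS} B. Barak, M. Hardt, T. Holenstein and D. Steurer, ``Subsampling mathematical relaxations and average-case complexity,'' \emph{SODA}, 2011.
\bibitem{NV} R. Nenadov and L. Verlinde, ``Positive semidefiniteness of random submatrices,'' arXiv:2611.25662.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
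\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}

\end{document}
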